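\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\Vert #1\Vert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\shrink}{shrink}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\id}{id}

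\title{Sharp Convergence Rates for\\ Stochastic Linearized Bregman Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how fast stochastic linearized Bregman iterations (LinBreg) converge for a smooth, strongly convex loss and a non-smooth regularizer on a Hilbert space.
In this setting Bungert, Roith, Tenbrinck, and Burger proved mean square convergence of a subsequence, without a rate.
We show that, for the best step sizes, the worst-case mean square error of the $K$-th iterate has exact order $K^{-1/2}$ for general regularizers and $K^{-2/3}$ for Lipschitz regularizers such as the $\ell_1$-norm.
If the Hessian of the loss is $\alpha$-H\"older and the noise has four moments, the exact orders become $K^{-(1+\alpha)/(2+\alpha)}$ and $K^{-2(1+\alpha)/(3+\alpha)}+K^{-1}\log^2K$.
The polynomial lower bounds already occur for the $\ell_1$-norm in two dimensions, and they persist under adaptive step sizes and averaging.
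Hence strong convexity of the loss does not give LinBreg the rate $1/K$ of stochastic gradient descent.
\end{abstract}

\noindent\textbf{Keywords:} Bregman Iterations, Mirror Descent, Sparsity, Convergence Rates, Lower Bounds

\section{Introduction}

Sparse models are cheaper to store and to evaluate than dense ones, and it is attractive to obtain them directly during training.
The LinBreg algorithm of \citet{bungert} does so by accumulating stochastic gradients in a dual variable and reading off the parameters through the proximal map of a convex regularizer $J$.
For the $\ell_1$-norm, a parameter stays zero until its accumulated gradient crosses a threshold.

The main convergence theorem of \citet[Section 3.2]{bungert} treats a smooth, strongly convex loss on a Hilbert space and any convex, lower semicontinuous $J$ which is finite at the minimizer $\theta^*$.
It provides a subsequence that converges in mean square, but no rate.
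The rate $1/K$, familiar from stochastic gradient descent (SGD), is obtained there only if the loss is strongly convex with respect to the Bregman distance.
As a global condition this excludes every non-differentiable regularizer (Remark~\ref{rem:bregman}).
It is thus natural to ask what the rate is for the regularizers for which the method was designed.

We answer this question with matching upper and lower bounds, see Table~\ref{tab}.
Our \textbf{main contributions} are:
\begin{itemize}
\item Under the assumptions of \citet{bungert} we bound the error of the last iterate. For Lipschitz $J$ we obtain the rate $K^{-2/3}$, faster than the rate $K^{-1/2}$ of stochastic convex optimization (Theorem~\ref{thm:lip}).
\item We prove faster rates, still without smoothness of $J$, for losses with a H\"older continuous Hessian (Theorem~\ref{thm:hoelder}).
\item We show that all these rates are optimal (Corollary~\ref{cor:exact}). Neither adaptive step sizes nor averaging improve the exponents (Theorem~\ref{thm:lower}), even for a problem that does not depend on $K$ (Theorem~\ref{thm:fixed}).
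\end{itemize}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{lcc}
\toprule
Strongly convex loss with & $J(\theta^*)<\infty$ & $J$ Lipschitz\\
\midrule
Lipschitz gradient ($\alpha=0$) & $K^{-1/2}$ & $K^{-2/3}$\\
$\alpha$-H\"older Hessian, $0<\alpha<1$ & $K^{-(1+\alpha)/(2+\alpha)}$ & $K^{-2(1+\alpha)/(3+\alpha)}$\\
Lipschitz Hessian ($\alpha=1$) & $K^{-2/3}$ & $K^{-1}\log^2K$\\
\bottomrule
\end{tabular}
\caption{Exact worst-case order of $\E\norm{\theta^{(K)}-\theta^*}^2$ for the best admissible step sizes.}
\label{tab}
\end{table}

The paper is organized as follows.
Section~\ref{sec:nutshell} explains the exponents informally, Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:prelim} fixes notation.
The upper bounds are stated in Section~\ref{sec:upper} and the lower bounds in Section~\ref{sec:lower}.
The appendix contains the proofs.

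\subsection{The Rates in a Nutshell}\label{sec:nutshell}

The following heuristic is not used in any proof.
With step size $\tau$, the noisy parameters fluctuate by about $\sqrt\tau$.
If the loss is not quadratic, these fluctuations can add a bias of size $\tau^{(1+\alpha)/2}$ to the other components of the gradient.
SGD forgets this bias once the step size is reduced.
The dual variable of an inactive parameter, however, feels no restoring force and stores it.

Consider $J=\lambda\norm{\cdot}_1$ and a parameter with a small optimal value $\eps>0$.
Its dual variable reaches the threshold only if the steps are long enough, $\tau K\eps\gtrsim\lambda$, and the bias is small enough, $\tau^{(1+\alpha)/2}\lesssim\eps$.
The two requirements are compatible only if
\begin{equation*}
\eps\gtrsim(\lambda/K)^{(1+\alpha)/(3+\alpha)}.
\end{equation*}
Taking $\lambda=1$ gives the exponents in the second column of Table~\ref{tab}.
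Taking $\lambda=1/\eps$, which keeps the initial Bregman distance bounded, gives those in the first.

\subsection{Related Work}\label{sec:related}

\paragraph{Bregman Iterations and Mirror Descent}
Linearized Bregman iterations \citep{yin} are a form of mirror descent, or of dual averaging \citep{nesterov}.
Fast stochastic rates are usually derived from conditions that tie the loss to the mirror map.
Examples are relative strong convexity \citep{bungert,dragomir,dorazio} and, more recently, a Bregman version of the Polyak--\L ojasiewicz inequality \citep{lunk}.
\citet{zhou} prove almost sure convergence in finite dimensions.
\citet{azizian} derive local rates from the growth of the Bregman distance for mirror maps with a continuous selection of subgradients.
Our Lemma~\ref{lem:decay} is a recursion of this type.

\paragraph{Quadratic Losses}
Noisy least squares problems with soft thresholding are studied by \citet{lei} and \citet{tondji}.
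Closest to our work, \citet{flammarion} prove the rate $1/K$ for the averaged iterates of dual averaging, with a quadratic loss and a general geometry.
They compare the stochastic and the deterministic recursion in the norm of the inverse Hessian, and we borrow this idea.
For non-quadratic losses the comparison is no longer non-expansive.
Controlling the resulting error is the main task in Theorem~\ref{thm:hoelder}, and our lower bounds show that it really changes the rate.
The bias that non-quadratic losses cause for SGD with constant steps is analyzed by \citet{dieuleveut}.

\paragraph{Last Iterate Bounds}
For convex losses and differentiable mirror maps, \citet{liu} prove last iterate bounds of order $K^{-1/2}$, building on \citet{zamani}, from whom we take linearly decaying step sizes.
Proposition~\ref{prop:last} adapts these bounds to LinBreg, so we claim no novelty for the upper bound $K^{-1/2}$ itself.
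Its proof uses a Moreau envelope as in \citet{davis}; envelopes with a varying parameter also appear in \citet{ou}.
Geometrically decaying steps are analyzed by \citet{ge} for least squares, and stagewise methods for making stochastic gradients small by \citet{allenzhu}.

\paragraph{Lower Bounds}
Oracle lower bounds cannot exceed $1/K$ in our setting, since SGD attains this rate.
Lower bounds that are specific to SGD are given by \citet{drori} for the gradient norm and by \citet{ou} for almost sure rates with adaptive steps, in both cases without uniform strong convexity.
We are not aware of earlier bounds that match the polynomial entries of Table~\ref{tab} from below.

\subsection{Preliminaries on Convex Analysis}\label{sec:prelim}

We refer to \citet{bauschke} for the following facts.
Let $\Theta$ be a real separable Hilbert space, let $J:\Theta\to(-\infty,\infty]$ be convex, proper, and lower semicontinuous, and let $J_\delta:=J+\frac1{2\delta}\norm{\cdot}^2$ with $\delta>0$.
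The convex conjugate $J_\delta^*$ has the $\delta$-Lipschitz gradient $\nabla J_\delta^*(v)=\prox_{\delta J}(\delta v)$, and $\theta=\nabla J_\delta^*(v)$ is equivalent to $v\in\partial J_\delta(\theta)$.
For such a pair we write the Bregman distance as a function of the dual variable,
\begin{equation*}
D(u,v):=J_\delta(u)+J_\delta^*(v)-\ip vu=J_\delta(u)-J_\delta(\theta)-\ip v{u-\theta}.
\end{equation*}
It is the sum of $\frac1{2\delta}\norm{u-\theta}^2$ and a Bregman distance of $J$. Therefore
\begin{equation}\label{eq:Dbounds}
\frac1{2\delta}\norm{u-\theta}^2\le D(u,v)\le\frac1{2\delta}\norm{u-\theta}^2+2\Lambda\norm{u-\theta},
\end{equation}
where the second inequality requires $J$ to be $\Lambda$-Lipschitz.
The proximal map of $\lambda|\cdot|$ is $\shrink(t;\lambda):=\sign(t)(|t|-\lambda)_+$.

\section{Rates for Stochastic Linearized Bregman Iterations}\label{sec:upper}

Let $\omega^{(0)},\omega^{(1)},\dots$ be independent copies of a random variable $\omega$, and let $g(\theta;\omega)$ be a jointly measurable, unbiased estimator of the gradient of a loss $\Loss:\Theta\to\R$.
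Starting from a deterministic $v^{(0)}\in\Theta$, LinBreg is the iteration
\begin{equation}\label{eq:linbreg}
\theta^{(k)}=\prox_{\delta J}(\delta v^{(k)}),\qquad v^{(k+1)}=v^{(k)}-\tau^{(k)}g(\theta^{(k)};\omega^{(k)}).
\end{equation}
We write $\F_k:=\sigma(\omega^{(0)},\dots,\omega^{(k-1)})$ and $\E_k:=\E[\,\cdot\mid\F_k]$.
The next three assumptions are those of the norm convergence theorem of \citet{bungert}.

\begin{assumption}[Loss]\label{ass:loss}
The loss $\Loss$ is $\mu$-strongly convex with $\mu>0$ and has an $L$-Lipschitz gradient. Its minimizer is denoted by $\theta^*$.
\end{assumption}
\begin{assumption}[Noise]\label{ass:var}
We have $\E\norm{g(\theta;\omega)-\nabla\Loss(\theta)}^2\le\sigma^2$ for all $\theta\in\Theta$.
\end{assumption}
\begin{assumption}[Regularizer]\label{ass:reg}
$J$ is convex and lower semicontinuous, and $J(\theta^*)<\infty$.
\end{assumption}

We call step sizes \emph{admissible} if $0<\tau^{(k)}\le\frac1{2\delta L}$.
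This includes the range $\tau^{(k)}\le\frac{\mu}{2\delta L^2}$ of \citet{bungert}.
In this section the step sizes are deterministic, and we abbreviate
\begin{equation*}
\err_k:=\E\norm{\theta^{(k)}-\theta^*}^2,\qquad d_k:=\E\, D(\theta^*,v^{(k)}).
\end{equation*}
The letter $C$ denotes constants that depend only on $\mu,L,\delta,\sigma$, an upper bound for $d_0$, and the further parameters in the statement at hand.
They do not depend on $K$, on the dimension, or in any other way on $J$.

\subsection{Losses with Lipschitz Gradient}\label{sec:lip}

We begin with an estimate for arbitrary step sizes, which may be started at any iteration~$i$.

\begin{proposition}[Last iterate estimate]\label{prop:last}
Let Assumptions~\ref{ass:loss}--\ref{ass:reg} hold and let the step sizes be admissible.
Fix $K$ and put $S_k:=\frac1{\delta\mu}+\sum_{l=k}^{K-1}\tau^{(l)}$.
Then for $0\le i\le K$
\begin{equation*}
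\frac\mu4\,\E_i\norm{\theta^{(K)}-\theta^*}^2\le\min\left\{\frac L2\norm{\theta^{(i)}-\theta^*}^2,\frac{D(\theta^*,v^{(i)})}{S_i}\right\}+\delta\sigma^2\sum_{k=i}^{K-1}\frac{(\tau^{(k)})^2}{S_k}.
\end{equation*}
\end{proposition}

If the step sizes are square-summable but not summable, the case $i=0$ and dominated convergence give $\err_K\to0$.
So there is no need to pass to a subsequence.
Tuning the step sizes yields the first row of Table~\ref{tab}.

\begin{theorem}[Rates for Lipschitz gradients]\label{thm:lip}
Let Assumptions~\ref{ass:loss}--\ref{ass:reg} hold, let $K\ge2$, and let $\tau^{(k)}=\tau(1-k/K)$ for $0\le k<K$.
\begin{itemize}
\item For $\tau=K^{-1/2}/(2\delta L)$ we have $\err_K\le CK^{-1/2}$.
\item If $J$ is $\Lambda$-Lipschitz and $\tau=K^{-2/3}/(2\delta L)$, then $\err_K\le CK^{-2/3}$ and $d_K\le CK^{-1/3}$.
\end{itemize}
\end{theorem}

The second statement covers the $\ell_1$-norm and the group $\ell_{1,2}$-norm in finite dimensions.
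It also holds, up to a logarithm, for step sizes of the form suggested by \citet{bungert}, which do not depend on $K$.

\begin{corollary}[Polynomial step sizes]\label{cor:poly}
Let Assumptions~\ref{ass:loss}--\ref{ass:reg} hold and let $\tau^{(k)}=c(k+1)^{-p}$ with $0<c\le\frac1{2\delta L}$ and $\frac12<p<1$.
Then $\err_K\le CK^{p-1}$ for all $K\ge4$.
If $J$ is $\Lambda$-Lipschitz, then $\err_K\le C(K^{2p-2}+K^{-p}\log K)$, which is $O(K^{-2/3}\log K)$ for $p=\frac23$.
\end{corollary}

\subsection{Losses with H\"older Hessian}\label{sec:hoelder}

For SGD, regularity of the loss beyond Assumption~\ref{ass:loss} has no effect on the order of convergence.
For LinBreg it does.

\begin{assumption}[H\"older Hessian and fourth moments]\label{ass:hoelder}
There are $\alpha\in(0,1]$, $M\ge0$, and a self-adjoint operator $H$ with $\mu\id\le H\le L\id$ such that for all $\theta\in\Theta$
\begin{equation*}
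\norm{\nabla\Loss(\theta)-H(\theta-\theta^*)}\le M\norm{\theta-\theta^*}^{1+\alpha},\qquad\E\norm{g(\theta;\omega)-\nabla\Loss(\theta)}^4\le\sigma^4.
\end{equation*}
\end{assumption}

The first inequality holds with $H=\nabla^2\Loss(\theta^*)$ if the Hessian is $\alpha$-H\"older continuous.
We use piecewise constant step sizes. For $q\in\{1,2\}$ put
\begin{equation}\label{eq:schedule}
\begin{gathered}
T:=K^{\frac{1+\alpha}{q+1+\alpha}},\qquad m:=\lceil\log_2T\rceil,\qquad T_j:=2^{-j}T,\\
n_j:=\left\lfloor\frac K4\Big(2^{-j/2}+\frac1m\Big)\right\rfloor\quad(1\le j\le m),\qquad n_0:=K-\sum_{j=1}^mn_j.
\end{gathered}
\end{equation}
The algorithm runs through the stages $j=0,\dots,m$, and stage $j$ consists of $n_j$ steps of size $\eta_j:=T_j/n_j$.
Neither $H$ nor $M$ has to be known.

\begin{theorem}[Rates for H\"older Hessians]\label{thm:hoelder}
Let Assumptions~\ref{ass:loss}--\ref{ass:hoelder} hold.
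There is $K_0$, depending only on $\alpha$ and $\delta L$, such that for $K\ge K_0$ the step sizes given by \eqref{eq:schedule} are admissible and the following holds.
\begin{itemize}
\item For $q=1$ we have
\begin{equation*}
\err_K\le CK^{-\frac{1+\alpha}{2+\alpha}}.
\end{equation*}
\item If there is $v^*\in\partial J_\delta(\theta^*)$ with $\norm{v^{(0)}-v^*}\le B$, then for $q=2$ we have
\begin{equation*}
\err_K\le C\left(K^{-\frac{2(1+\alpha)}{3+\alpha}}+\frac{\log^2K}K\right).
\end{equation*}
\end{itemize}
\end{theorem}

\begin{remark}[Source condition]\label{rem:source}
The second statement only needs $\partial J(\theta^*)\ne\emptyset$.
This allows for convex constraints, and for the $\ell_1$-norm on $\ell^2$ if $\theta^*$ is sparse.
For $\Lambda$-Lipschitz $J$ the hypothesis holds with $B=\sqrt{2d_0/\delta}+2\Lambda$, by \eqref{eq:Dbounds}.
\end{remark}

\section{Optimality of the Rates}\label{sec:lower}

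For $\alpha\in[0,1]$ let $\mathcal P_\alpha$ be the class of all problems $(\Theta,\Loss,g,J,v^{(0)})$ that satisfy Assumptions~\ref{ass:loss}--\ref{ass:reg}, and Assumption~\ref{ass:hoelder} if $\alpha>0$, with
\begin{equation*}
\delta=\sigma=M=1,\qquad\mu=\tfrac12,\qquad L=2,\qquad d_0\le2.
\end{equation*}
Let $\mathcal P_\alpha^{\mathrm{Lip}}$ be the subclass in which $J$ is $1$-Lipschitz.
Admissible step sizes now lie in $(0,\frac14]$.
We call them \emph{adaptive} if $\tau^{(k)}$ is $\F_k$-measurable.
They may then depend on all past iterates and gradients, and on the problem itself.

Our examples use a random sign $\omega=\pm1$ as noise and losses of the form
\begin{equation}\label{eq:hardloss}
\Loss(\theta)=\frac12\norm{\theta-\theta^*}^2+\frac18\ip a{\theta-\theta^*}\,\varphi(\norm{\theta-\theta^*}),\qquad\varphi(r):=\frac{r^{1+\alpha}}{(1+r)^\alpha},
\end{equation}
with $\norm a\le1$.
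These losses meet the requirements of $\mathcal P_\alpha$ by Lemma~\ref{lem:hardloss}.
For $1\le\lambda\le K$ we set
\begin{equation}\label{eq:eps}
\eps(\lambda,K):=8^{-(3+\alpha)}\,(\lambda/K)^{\frac{1+\alpha}{3+\alpha}}.
\end{equation}

\begin{theorem}[Lower bound for the $\ell_1$-norm]\label{thm:lower}
Let $\alpha\in[0,1]$, $1\le\lambda\le K$, and $\eps=\eps(\lambda,K)$.
On $\Theta=\R^2$ consider $J=\lambda\norm{\cdot}_1$, $\delta=1$, and the loss \eqref{eq:hardloss} with
\begin{equation*}
a=(1,0),\qquad\theta^*=(\eps,3),\qquad v^{(0)}=(0,3+\lambda),\qquad g(\theta;\omega)=\nabla\Loss(\theta)+(0,\omega).
\end{equation*}
For all adaptive admissible step sizes, with probability at least $\frac34$,
\begin{equation*}
\theta_1^{(k)}\le0\quad\text{and}\quad D(\theta^*,v^{(k)})\ge\frac{\lambda\eps}2\qquad\text{for all }k\le K.
\end{equation*}
On this event every convex combination of $\theta^{(0)},\dots,\theta^{(K)}$ has distance at least $\eps$ from $\theta^*$.
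\end{theorem}

As usual for worst-case bounds, this problem depends on $K$.
At the price of a logarithm, one problem serves for all $K$.

\begin{theorem}[Lower bound for a fixed problem]\label{thm:fixed}
Let $\alpha\in[0,1]$ and $q\in\{1,2\}$.
There is a problem on $\ell^2$ with a weighted $\ell_1$-norm as regularizer, belonging to $\mathcal P_\alpha$ if $q=1$ and to $\mathcal P_\alpha^{\mathrm{Lip}}$ if $q=2$, such that for all adaptive admissible step sizes and every $K\ge2$
\begin{equation*}
\Prob\left(\min_{k\le K}\norm{\theta^{(k)}-\theta^*}^2\ge\frac{c}{\log^2K}\,K^{-\frac{q(1+\alpha)}{q+1+\alpha}}\right)\ge\frac34,
\end{equation*}
where $c>0$ is an absolute constant.
\end{theorem}

The logarithm in the last entry of Table~\ref{tab} requires a separate example.

\begin{proposition}[The logarithmic factor]\label{prop:log}
For every $K\ge2$ and all deterministic admissible step sizes there is a problem in $\mathcal P_1^{\mathrm{Lip}}$ with $\err_K\ge\log^2K/(500K)$.
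\end{proposition}

\begin{corollary}[Exact rates]\label{cor:exact}
Fix $\alpha\in[0,1]$ and let $\mathcal P$ be $\mathcal P_\alpha$ or $\mathcal P_\alpha^{\mathrm{Lip}}$.
For all sufficiently large $K$, the quantity
\begin{equation*}
\inf_{\tau^{(0)},\dots,\tau^{(K-1)}\in(0,1/4]}\ \sup_{\mathcal P}\ \E\norm{\theta^{(K)}-\theta^*}^2
\end{equation*}
lies between two positive constant multiples of the corresponding entry of Table~\ref{tab}.
\end{corollary}

\begin{remark}[Convergence in the Bregman distance]\label{rem:bregman}
Strong Bregman convexity with constant $\nu>0$, as assumed by \citet{bungert} for the rate $d_K=O(1/K)$, and Assumption~\ref{ass:loss} together imply $\nu D(u,v)\le\frac L2\norm{u-\theta}^2$ for all $u$ and all $v\in\partial J_\delta(\theta)$.
This forces $J$ to be differentiable.
For the $\ell_1$-norm they verify a local version, in a neighborhood that shrinks with the smallest non-zero entry of $\theta^*$.
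Our results describe what holds uniformly.
By \eqref{eq:Dbounds}, Theorems~\ref{thm:lip} and~\ref{thm:hoelder}, and Theorem~\ref{thm:lower} with $\lambda=1$, the best worst-case order of $d_K$ on $\mathcal P_\alpha^{\mathrm{Lip}}$ is $K^{-(1+\alpha)/(3+\alpha)}$ for $\alpha<1$.
On $\mathcal P_\alpha$ the worst case of $d_K$ does not tend to zero, since $\lambda\eps$ is constant for $\lambda=K^{(1+\alpha)/(4+2\alpha)}$.
\end{remark}

\section{Conclusion}

We replaced subsequential convergence of LinBreg by last iterate rates and showed that these rates are optimal.
In contrast to SGD, the exponent depends on the regularity of the Hessian, because inactive parameters accumulate the bias that noise creates in a non-quadratic loss.

Several questions remain open.
First, we do not know whether the fourth moment in Assumption~\ref{ass:hoelder} is necessary, or whether the source condition can replace Lipschitz continuity in Theorem~\ref{thm:lip}.
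Second, our lower bounds concern the iteration \eqref{eq:linbreg} with admissible scalar step sizes.
They do not cover longer steps, momentum, coordinatewise step sizes, or methods that reset the dual variable.

\appendix
\section*{Appendix}

Throughout, $\xi^{(k)}:=g(\theta^{(k)};\omega^{(k)})-\nabla\Loss(\theta^{(k)})$, so that $\E_k\xi^{(k)}=0$ and $\E_k\norm{\xi^{(k)}}^2\le\sigma^2$.
The iterates are square integrable by induction.
We use twice that for $a,a'>0$ and $\gamma\ge0$
\begin{equation}\label{eq:recip}
a'\le a-\gamma a^2\quad\Longrightarrow\quad\frac1{a'}\ge\frac1a+\gamma.\tag{$*$}
\end{equation}

\section{Proofs from Section~\ref{sec:lip}}

We start with the usual estimate for one step of mirror descent.

\begin{lemma}\label{lem:step}
For admissible step sizes and every $u$ with $J(u)<\infty$,
\begin{multline*}
D(u,v^{(k+1)})+\tau^{(k)}\big(\Loss(\theta^{(k+1)})-\Loss(u)\big)+\frac\mu2\tau^{(k)}\norm{u-\theta^{(k)}}^2\\
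\le D(u,v^{(k)})+\tau^{(k)}\ip{\xi^{(k)}}{u-\theta^{(k)}}+\delta(\tau^{(k)})^2\norm{\xi^{(k)}}^2.
\end{multline*}
\end{lemma}
\begin{proof}
We drop the index $k$ and write $+$ for $k+1$.
Since $J_\delta^*(v^+)=\ip{v^+}{\theta^+}-J_\delta(\theta^+)$,
\begin{equation*}
D(u,v^+)-D(u,v)=-D(\theta^+,v)+\tau\ip{\nabla\Loss(\theta)+\xi}{u-\theta^+}.
\end{equation*}
We have $D(\theta^+,v)\ge\frac1{2\delta}\norm{\theta^+-\theta}^2$. Assumption~\ref{ass:loss} and Young's inequality give
\begin{align*}
\ip{\nabla\Loss(\theta)}{u-\theta^+}&\le\Loss(u)-\Loss(\theta^+)-\frac\mu2\norm{u-\theta}^2+\frac L2\norm{\theta^+-\theta}^2,\\
\tau\ip\xi{u-\theta^+}&\le\tau\ip\xi{u-\theta}+\delta\tau^2\norm\xi^2+\frac1{4\delta}\norm{\theta^+-\theta}^2.
\end{align*}
The total coefficient of $\norm{\theta^+-\theta}^2$ is $\frac{\tau L}2-\frac1{4\delta}\le0$.
\end{proof}

Choosing $u=\theta^*$ and taking expectations, we obtain
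\begin{equation}\label{eq:drec}
d_{k+1}+\frac\mu2\tau^{(k)}\err_k\le d_k+\delta\sigma^2(\tau^{(k)})^2.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:last}]
We may assume $\Loss(\theta^*)=0$. Define
\begin{equation*}
E_k:=\min_{u\in\Theta}\Big\{\Loss(u)+\frac1{S_k}D(u,v^{(k)})\Big\}.
\end{equation*}
The minimizer $u=\nabla(S_k\Loss+J_\delta)^*(v^{(k)})$ is a Lipschitz function of $v^{(k)}$ and hence $\F_k$-measurable.
Write $S_k=\tau^{(k)}+S_{k+1}$, and test $E_{k+1}$ once with $\theta^{(k+1)}$ and once with $u$.
By Lemma~\ref{lem:step},
\begin{align*}
S_kE_{k+1}&\le\tau^{(k)}\Loss(\theta^{(k+1)})+S_{k+1}\Loss(u)+D(u,v^{(k+1)})\\
&\le S_kE_k+\tau^{(k)}\ip{\xi^{(k)}}{u-\theta^{(k)}}+\delta(\tau^{(k)})^2\norm{\xi^{(k)}}^2.
\end{align*}
Thus $\E_i[E_K]\le E_i+\delta\sigma^2\sum_{k=i}^{K-1}(\tau^{(k)})^2/S_k$.
Testing $E_i$ with $\theta^{(i)}$ and with $\theta^*$ bounds it by the minimum in the statement.
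Finally, $S_K=\frac1{\delta\mu}$ and \eqref{eq:Dbounds} yield
\begin{equation*}
E_K\ge\min_u\frac\mu2\big(\norm{u-\theta^*}^2+\norm{u-\theta^{(K)}}^2\big)=\frac\mu4\norm{\theta^{(K)}-\theta^*}^2.\qedhere
\end{equation*}
\end{proof}

For later use we note that $\tau^{(k)}/S_k\le\log(S_k/S_{k+1})$, and therefore
\begin{equation}\label{eq:logsum}
\sum_{k=i}^{K-1}\frac{(\tau^{(k)})^2}{S_k}\le\log(\delta\mu S_i)\max_{i\le k<K}\tau^{(k)}.
\end{equation}
For Lipschitz regularizers we start Proposition~\ref{prop:last} in the middle of the run, where the Bregman distance is already small.

\begin{lemma}\label{lem:decay}
If $J$ is $\Lambda$-Lipschitz and the step sizes are admissible, then for $j<i$
\begin{equation*}
d_i\le\frac{2(16\Lambda^2+d_j/\delta)}{\mu\sum_{k=j}^{i-1}\tau^{(k)}}+\delta\sigma^2\sum_{k=j}^{i-1}(\tau^{(k)})^2.
\end{equation*}
\end{lemma}
\begin{proof}
Put $a_k:=d_k-\delta\sigma^2\sum_{l=j}^{k-1}(\tau^{(l)})^2$, so that $a_{k+1}\le a_k-\frac\mu2\tau^{(k)}\err_k$ by \eqref{eq:drec}.
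We may assume $a_i>0$, and then $0<a_k\le d_j$ for $j\le k\le i$.
By \eqref{eq:Dbounds}, $a_k\le\frac1{2\delta}\err_k+2\Lambda\sqrt{\err_k}$.
One of the two summands is at least $a_k/2$, and in either case $\err_k\ge a_k^2/(16\Lambda^2+d_j/\delta)$.
Now apply \eqref{eq:recip} and sum over $j\le k<i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lip}]
Here $S_k\ge\tau(K-k)^2/(2K)$, so $\sum_k(\tau^{(k)})^2/S_k\le2\tau$.
Proposition~\ref{prop:last} with $i=0$ gives $\err_K\le C((\tau K)^{-1}+\tau)$, which proves the first claim.

For the second let $i=\lfloor K/2\rfloor$.
Then $\sum_{k<i}\tau^{(k)}\ge\tau K/6$ and $S_i\ge\tau K/8$.
Lemma~\ref{lem:decay} with $j=0$ gives $d_i\le C((\tau K)^{-1}+\tau^2K)$, and hence
\begin{equation*}
\err_K\le C(d_i/S_i+\tau)\le C\big((\tau K)^{-2}+\tau\big)\le CK^{-2/3}.
\end{equation*}
The bound for $d_K$ follows from \eqref{eq:Dbounds}.
\end{proof}

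\begin{proof}[Proof of Corollary~\ref{cor:poly}]
The sequence $d_k$ is bounded by \eqref{eq:drec}.
With $i=\lfloor K/2\rfloor$, Proposition~\ref{prop:last} and \eqref{eq:logsum} give $\err_K\le C(d_iK^{p-1}+K^{-p}\log K)$.
This proves the first claim because $p>\frac12$.
For Lipschitz $J$, Lemma~\ref{lem:decay} with $j=\lfloor K/4\rfloor$ gives $d_i\le C(K^{p-1}+K^{1-2p})$, which proves the second.
\end{proof}

\section{Proof from Section~\ref{sec:hoelder}}

We need a discrete version of the regularizing effect of convex gradient flows \citep{brezis}.

\begin{lemma}\label{lem:gd}
Let $\Phi$ be convex with $\ell$-Lipschitz gradient and let $0<\eta\le1/\ell$.
Then $G:=\id-\eta\nabla\Phi$ is non-expansive, and the iterates $y_{k+1}=G(y_k)$ satisfy, for all $w$ and $n\ge1$,
\begin{align*}
\norm{y_n-w}&\le\norm{y_0-w}+n\eta\norm{\nabla\Phi(w)},\\
\Big(1-\frac1n\Big)\norm{\nabla\Phi(y_n)}^2&\le\norm{\nabla\Phi(w)}^2+\frac{\norm{y_0-w}^2}{(n\eta)^2}.
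\end{align*}
\end{lemma}
\begin{proof}
Cocoercivity, $\ip{\nabla\Phi(y)-\nabla\Phi(y')}{y-y'}\ge\eta\norm{\nabla\Phi(y)-\nabla\Phi(y')}^2$, shows that $G$ is non-expansive.
The first inequality follows since $\norm{G(w)-w}=\eta\norm{\nabla\Phi(w)}$.

Let $p_k:=\nabla\Phi(y_k)$ and $t:=n\eta$.
Cocoercivity at $y_k,y_{k+1}$ reads $\ip{p_k}{p_{k+1}}\ge\norm{p_{k+1}}^2$.
Hence $\norm{p_k}$ is non-increasing, and by convexity $\Phi(y_k)-\Phi(y_{k+1})\ge\eta\norm{p_{k+1}}^2$.
It follows that $\Phi(y_k)\ge\Phi(y_n)+(n-k)\eta\norm{p_n}^2$ for $k\le n$.
On the other hand, $\Phi(y_k)\le\Phi(y_{k-1})-\frac\eta2\norm{p_{k-1}}^2$ and convexity give
\begin{equation*}
2\eta\big(\Phi(y_k)-\Phi(w)\big)\le\norm{y_{k-1}-w}^2-\norm{y_k-w}^2.
\end{equation*}
Summing over $k=1,\dots,n$ we get
\begin{equation*}
t^2\Big(1-\frac1n\Big)\norm{p_n}^2+2t\big(\Phi(y_n)-\Phi(w)\big)+\norm{y_n-w}^2\le\norm{y_0-w}^2.
\end{equation*}
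By convexity at $w$, the last two terms on the left add up to at least $-t^2\norm{\nabla\Phi(w)}^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hoelder}]
We view the dual iteration as a perturbed gradient descent on the Bregman distance.
Step 1 bounds the final error by the accumulated perturbations, and Step 2 estimates the noise.
Steps 3 and 4 bound the perturbation in each stage by the earlier ones.
Step 5 solves the resulting recursion.

\medskip\noindent\textbf{Step 0: Notation.}
Put $\tau:=T/K$ and note that $T^{-q}=\tau^{1+\alpha}=K^{-q(1+\alpha)/(q+1+\alpha)}$.
Since $m\le C\log K$, it suffices to prove
\begin{equation}\label{eq:goal}
\err_K\le C\Gamma,\qquad\Gamma:=\tau^{1+\alpha}+m^2/K.
\end{equation}
For $K\ge4m$ we have $n_j\ge\frac K8\max\{2^{-j/2},\frac1m\}$ for all $0\le j\le m$.
Moreover $\frac12<T_m\le1$.
For a suitable $K_0$ we therefore have
\begin{equation}\label{eq:sched}
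\frac1{2n_j}\le\eta_j\le8\cdot2^{-j/2}\tau\le\frac1{2\delta L},\qquad\sum_{j=0}^m\frac1{n_j}\le\frac{16m^2}K\le\frac12.
\end{equation}
Stage $j$ consists of the indices $I_j:=\{k_j,\dots,k_{j+1}-1\}$, where $k_0=0$ and $k_{m+1}=K$.

Let $x_k:=H^{-1/2}v^{(k)}$ and $\Phi(x):=D(\theta^*,H^{1/2}x)$.
The function $\Phi$ is convex and non-negative, its gradient is $\delta L$-Lipschitz, and $\Phi(x_0)=d_0$.
With
\begin{equation*}
e_k:=\nabla\Phi(x_k)=H^{1/2}(\theta^{(k)}-\theta^*),\quad r_k:=H^{-1/2}\nabla\Loss(\theta^{(k)})-e_k,\quad\zeta_k:=H^{-1/2}\xi^{(k)},
\end{equation*}
the iteration reads $x_{k+1}=x_k-\tau^{(k)}(e_k+r_k+\zeta_k)$.
Our assumptions give $\norm{r_k}\le C\min\{\norm{e_k},\norm{e_k}^{1+\alpha}\}$ and $\E_k\norm{\zeta_k}^4\le C$.
Lemma~\ref{lem:step} with $u=\theta^*$ yields
\begin{equation}\label{eq:energy}
\frac\mu{2L}\tau^{(k)}\norm{e_k}^2\le\Phi(x_k)-\Phi(x_{k+1})-\tau^{(k)}\ip{\zeta_k}{e_k}+\delta L(\tau^{(k)})^2\norm{\zeta_k}^2.
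\end{equation}

In stage $j$ let $G_j:=\id-\eta_j\nabla\Phi$ and define two comparison sequences by
\begin{equation*}
y^j_{k_j}=\hat y^j_{k_j}=x_{k_j},\qquad y^j_{k+1}=G_j(y^j_k),\qquad\hat y^j_{k+1}=G_j(\hat y^j_k)-\eta_j\zeta_k\qquad(k\in I_j).
\end{equation*}
We measure the error, the remainder, and the noise in this stage by
\begin{equation*}
A_j:=\frac1{n_j}\sum_{k\in I_j}\norm{e_k}^2,\qquad R_j:=\Big(\frac1{n_j}\sum_{k\in I_j}\norm{r_k}\Big)^2,\qquad U_j:=\max_{k_j\le k\le k_{j+1}}\frac{\norm{\hat y^j_k-y^j_k}^2}{T_j^2}.
\end{equation*}
Jensen's inequality and the non-expansiveness of $G_j$ give, for $k_j\le k\le k_{j+1}$,
\begin{equation}\label{eq:RA}
R_j\le C\min\{A_j,A_j^{1+\alpha}\},\qquad\norm{x_k-y_k^j}\le T_j\big(\sqrt{R_j}+\sqrt{U_j}\big).
\end{equation}
Finally, for $0\le j\le m+1$ we define the $\F_{k_j}$-measurable quantities
\begin{equation*}
P_j:=T^{-q}+\sum_{i<j}(R_i+U_i).
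\end{equation*}

\medskip\noindent\textbf{Step 1: Comparison points with small gradient.}
Let $w_{j+1}:=y^j_{k_{j+1}}$ for $0\le j\le m$.
Let $w_0:=\prox_{T\Phi}(x_0)$ if $q=1$, and $w_0:=H^{-1/2}v^*$ if $q=2$. Put
\begin{equation*}
N_j:=\norm{\nabla\Phi(w_j)}^2+T_j^{-2}\norm{x_{k_j}-w_j}^2\qquad(0\le j\le m+1).
\end{equation*}
For $q=1$ we have $T\nabla\Phi(w_0)=x_0-w_0$ and $\norm{x_0-w_0}^2\le2Td_0$.
For $q=2$ we have $\nabla\Phi(w_0)=0$ and $\norm{x_0-w_0}^2\le B^2/\mu$.
In both cases $N_0\le CT^{-q}$.
Lemma~\ref{lem:gd}, \eqref{eq:RA}, and $T_j=2T_{j+1}$ give
\begin{equation*}
N_{j+1}\le(1-1/n_j)^{-1}N_j+8(R_j+U_j).
\end{equation*}
By \eqref{eq:sched}, $\prod_j(1-1/n_j)^{-1}\le2$.
Since $\nabla\Phi$ is Lipschitz and $T_{m+1}\le1$, we conclude
\begin{equation}\label{eq:NP}
N_j\le CP_j\quad(0\le j\le m+1),\qquad\norm{e_K}^2\le CP_{m+1}.
\end{equation}
The first inequality of Lemma~\ref{lem:gd} also shows, for $0\le j\le m$,
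\begin{equation}\label{eq:rho}
\rho_j:=\max_{k_j\le k\le k_{j+1}}\norm{x_k-w_j}\le T_j\big(2\sqrt{N_j}+\sqrt{R_j}+\sqrt{U_j}\big)\le CT_j\sqrt{P_{j+1}}.
\end{equation}

\medskip\noindent\textbf{Step 2: The noise.}
For $0\le j<m$ define
\begin{equation*}
W_j:=U_{j+1}+\frac1{T_j}\max_{k\in I_j}\Big|\sum_{l=k}^{k_{j+2}-1}\tau^{(l)}\ip{\zeta_l}{e_l}\Big|+\frac{\delta L}{T_j}\sum_{l=k_j}^{k_{j+2}-1}(\tau^{(l)})^2\norm{\zeta_l}^2.
\end{equation*}
We claim that
\begin{equation}\label{eq:noise}
\norm{U_j}_{L^2}\le C/n_j\quad(0\le j\le m),\qquad\norm{W_j}_{L^2}\le C(j+1)^{-4}\tau\quad(0\le j<m).
\end{equation}
Let $z_k:=\hat y_k^j-y_k^j$ and $h_k:=G_j(\hat y_k^j)-G_j(y_k^j)$.
Then $z_{k+1}=h_k-\eta_j\zeta_k$ and $\norm{h_k}\le\norm{z_k}$, so
\begin{equation*}
\norm{z_k}^2\le-2\eta_j\sum_{l=k_j}^{k-1}\ip{h_l}{\zeta_l}+\eta_j^2\sum_{l=k_j}^{k-1}\norm{\zeta_l}^2.
\end{equation*}
The first sum is a martingale, whence $\E\norm{h_k}^2\le\E\norm{z_k}^2\le Cn_j\eta_j^2$.
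By Doob's inequality and the fourth moment bound, the maxima over $k$ of both terms have $L^2$-norm at most $Cn_j\eta_j^2=CT_j^2/n_j$.
This proves the bound for $U_j$.

By \eqref{eq:sched}, the first and third terms of $W_j$ have $L^2$-norm at most $C2^{-j/2}\tau$.
For the second we use the preliminary bound
\begin{equation*}
\E A_i\le C(T^{-1}+\tau\log K)\qquad(0\le i\le m).
\end{equation*}
For $i=0$ it follows by summing \eqref{eq:drec} over $I_0$.
For $i\ge1$ it follows from Proposition~\ref{prop:last} and \eqref{eq:logsum}, started at $0$ and with final index $k\in I_i$, because then $T\le S_0\le\frac1{\delta\mu}+2T$.
Each sum in the second term of $W_j$ is a difference of two values of one martingale.
By Doob's inequality, the second moment of this term is at most
\begin{equation*}
C\Big(\frac{\E A_j}{n_j}+\frac{\E A_{j+1}}{n_{j+1}}\Big)\le\frac{C\log^2K}K\Big(\frac1T+\tau\Big)=C\tau^2\log^2K\Big(\frac K{T^3}+\frac1T\Big).
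\end{equation*}
Since $T\ge K^{(1+\alpha)/(3+\alpha)}$, the last bracket is at most $2K^{-\alpha/3}$.
The whole expression is thus at most $C\tau^2m^{-8}$, and \eqref{eq:noise} follows.

\medskip\noindent\textbf{Step 3: Confinement implies a small error.}
We show that, pathwise,
\begin{equation}\label{eq:key}
A_{j+1}\le C(P_{j+1}+W_j)\qquad(0\le j<m).
\end{equation}
Fix $j$ and put $F_k:=\sum_{l=k}^{k_{j+2}-1}\tau^{(l)}\norm{e_l}^2$.
For $k\in I_j$, summing \eqref{eq:energy} gives
\begin{equation}\label{eq:F}
\frac\mu{2L}F_k\le\Phi(x_k)-\Phi(x_{k_{j+2}})+T_jW_j.
\end{equation}
Note that $\norm{x_{k_{j+2}}-w_j}\le\rho_j+2\rho_{j+1}$. By convexity,
\begin{equation*}
\Phi(x_k)-\Phi(w_j)\le\rho_j\norm{e_k},\qquad\Phi(w_j)-\Phi(x_{k_{j+2}})\le\norm{\nabla\Phi(w_j)}(\rho_j+2\rho_{j+1}).
\end{equation*}
Therefore $F_k\le a\norm{e_k}+b$ for all $k\in I_j$, where
\begin{equation*}
a:=\frac{2L}\mu\rho_j,\qquad b:=\frac{2L}\mu\Big(\norm{\nabla\Phi(w_j)}(\rho_j+2\rho_{j+1})+T_jW_j\Big).
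\end{equation*}
In particular,
\begin{equation}\label{eq:loj}
k\in I_j,\ F_k>2b\quad\Longrightarrow\quad a>0\ \text{ and }\ \norm{e_k}\ge\frac{F_k}{2a}.
\end{equation}
If $F_{k_{j+1}}>2b$, this applies to all $k\in I_j$.
Then $F_{k+1}\le F_k-\eta_jF_k^2/(4a^2)$, and \eqref{eq:recip} gives $F_{k_{j+1}}\le4a^2/T_j$.
In any case $T_{j+1}A_{j+1}=F_{k_{j+1}}\le2b+4a^2/T_j$.
By \eqref{eq:NP} and \eqref{eq:rho} this implies
\begin{equation*}
A_{j+1}\le C\big(P_{j+1}+\sqrt{P_jP_{j+2}}+W_j\big).
\end{equation*}
By \eqref{eq:RA} we have $P_{j+2}\le P_{j+1}+CA_{j+1}+W_j$.
Young's inequality lets us absorb $A_{j+1}$ into the left-hand side, which proves \eqref{eq:key}.

\medskip\noindent\textbf{Step 4: The initial stage.}
We show that
\begin{equation}\label{eq:P1}
\E P_1\le C\Gamma.
\end{equation}
Use the notation of Step 3 with $j=0$.
Since $\Phi\ge0$, \eqref{eq:F} gives $F_0\le C(1+TW_0)$.
For $q=1$ we get $R_0\le CA_0^{1+\alpha}\le C(T^{-1}+W_0^{1+\alpha})$, and \eqref{eq:P1} follows from \eqref{eq:noise}.

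For $q=2$ we have $b=\frac{2L}\mu TW_0$, and we argue as in \L ojasiewicz's bound for the length of a gradient trajectory.
If $k\in I_0$ and $F_k>2b$, then \eqref{eq:loj} and the concavity of $t\mapsto t^\alpha$ give
\begin{equation*}
\eta_0\norm{e_k}^{1+\alpha}=(F_k-F_{k+1})\norm{e_k}^{\alpha-1}\le\frac{(2a)^{1-\alpha}}\alpha\big(F_k^\alpha-F_{k+1}^\alpha\big).
\end{equation*}
The other indices form a final segment of $I_0$, on which $\sum\eta_0\norm{e_k}^2\le2b$.
By H\"older's inequality, $\sum\eta_0\norm{e_k}^{1+\alpha}\le T(2b/T)^{(1+\alpha)/2}$ on this segment.
Adding both parts and using Young's inequality, we find
\begin{align*}
T\sqrt{R_0}=\sum_{k\in I_0}\eta_0\norm{r_k}&\le C\rho_0^{1-\alpha}F_0^\alpha+CTW_0^{(1+\alpha)/2}\\
&\le\frac{\rho_0}2+C\big(1+TW_0+TW_0^{(1+\alpha)/2}\big).
\end{align*}
By \eqref{eq:rho}, $\rho_0\le C+T\sqrt{R_0}+T\sqrt{U_0}$.
Hence $R_0\le C(T^{-2}+U_0+W_0^2+W_0^{1+\alpha})$, and \eqref{eq:P1} follows again from \eqref{eq:noise}.

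\medskip\noindent\textbf{Step 5: A stopping argument.}
Let $\nu$ be the first $j\in\{1,\dots,m\}$ with $P_j^\alpha>j^{-2}$, and let $\nu:=m+1$ if there is none.
For $1\le j<\nu$, \eqref{eq:RA} and \eqref{eq:key} give
\begin{equation*}
P_{j+1}=P_j+R_j+U_j\le(1+Cj^{-2})P_j+CW_{j-1}^{1+\alpha}+U_j.
\end{equation*}
The product $\prod_j(1+Cj^{-2})$ is finite. With \eqref{eq:sched}, \eqref{eq:noise}, and \eqref{eq:P1} we obtain
\begin{equation}\label{eq:Pnu}
\E P_\nu\le C\,\E\Big[P_1+\sum_{j=1}^m\big(W_{j-1}^{1+\alpha}+U_j\big)\Big]\le C\Gamma.
\end{equation}
On $\{\nu=m+1\}$ we have $\norm{e_K}^2\le CP_\nu$ by \eqref{eq:NP}.

On $\{\nu=j\}$ with $j\le m$ we use Proposition~\ref{prop:last} instead.
In its last sum, a stage $i<m$ contributes at most $\eta_iT_i/T_{i+1}=2\eta_i$, and stage $m$ at most $\delta\mu\eta_m$.
Hence
\begin{equation*}
\E_k\norm{e_K}^2\le C\big(\norm{e_k}^2+2^{-j/2}\tau\big)\qquad(k\in I_j).
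\end{equation*}
The event $\{\nu=j\}$ belongs to $\F_{k_j}$.
Averaging over $k\in I_j$ and using \eqref{eq:key} therefore gives
\begin{equation*}
\E\big[\norm{e_K}^2\mathbf 1_{\nu=j}\big]\le C\,\E\big[(P_j+V_j)\mathbf 1_{\nu=j}\big],\qquad V_j:=W_{j-1}+2^{-j/2}\tau.
\end{equation*}
On this event $V_j\le P_j+V_j^{1+\alpha}P_j^{-\alpha}\le P_j+j^2V_j^{1+\alpha}$.
Also $\E V_j^{1+\alpha}\le Cj^{-4}\tau^{1+\alpha}$ by \eqref{eq:noise}.
Summing over $j$ we arrive at
\begin{equation*}
\mu\err_K\le\E\norm{e_K}^2\le C\,\E P_\nu+C\tau^{1+\alpha}\sum_{j=1}^mj^{-2}.
\end{equation*}
Together with \eqref{eq:Pnu} this proves \eqref{eq:goal}.
\end{proof}

\section{Proofs from Section~\ref{sec:lower}}

\begin{lemma}\label{lem:hardloss}
The loss \eqref{eq:hardloss} is $\frac12$-strongly convex with $\frac32$-Lipschitz gradient and minimizer $\theta^*$.
With $e:=\theta-\theta^*$ it satisfies $\norm{\nabla\Loss(\theta)-e}\le\norm e^{1+\alpha}$ and
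\begin{equation}\label{eq:hardgrad}
\nabla\Loss(\theta)=\kappa(e)\,e+\frac18\varphi(\norm e)\,a,\qquad\frac78\le\kappa(e)\le\frac98.
\end{equation}
\end{lemma}
\begin{proof}
For $r>0$ and $z:=r/(1+r)$ one computes
\begin{equation*}
\varphi'(r)=z^\alpha(1+\alpha-\alpha z)\in[0,1],\qquad r\varphi''(r)=\alpha(1+\alpha)z^\alpha(1-z)^2\in[0,2].
\end{equation*}
Let $\psi(e):=\ip ae\varphi(\norm e)$. For $r=\norm e>0$ and $n=e/r$ we have
\begin{align*}
\nabla\psi&=\varphi(r)a+\ip an\varphi'(r)e,\\
\nabla^2\psi&=\varphi'(r)(a\otimes n+n\otimes a)+\ip an\big(r\varphi''(r)\,n\otimes n+\varphi'(r)(\id-n\otimes n)\big).
\end{align*}
Hence $\norm{\nabla\psi}\le3r^{1+\alpha}$ and $\norm{\nabla^2\psi}\le4$.
As $\nabla\psi(0)=0$, the gradient of $\psi$ is continuous and $4$-Lipschitz on the whole space.
All claims follow, with $\kappa(e)=1+\frac18\ip an\varphi'(r)$ and $\kappa(0)=1$.
\end{proof}

The next lemma is the core of the lower bounds.
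In it, $b_k$ is the error of the noisy parameter and $t_k$ is the dual variable of an inactive one.

\begin{lemma}\label{lem:blocked}
Let $1\le\lambda\le K$ and $\eps=\eps(\lambda,K)$, and let the $\omega^{(k)}$ be independent uniform signs.
Let $t_k$, $b_k$, $\kappa_k\in[\frac78,\frac98]$, and $\tau^{(k)}\in(0,\frac14]$ be $\F_k$-measurable, with $t_0=b_0=0$ and
\begin{align*}
b_{k+1}&=(1-\tau^{(k)}\kappa_k)b_k-\tau^{(k)}\omega^{(k)},\\
t_{k+1}&\le t_k-\tau^{(k)}\kappa_k\big(\shrink(t_k;\lambda)-\eps\big)-\tfrac18\tau^{(k)}\varphi(|b_k|).
\end{align*}
Then $\Prob(\max_{k\le K}t_k\le\lambda/2)\ge\frac34$.
\end{lemma}
\begin{proof}
We write $\tau$ for $\tau^{(k)}$.
By induction $|b_k|\le2$, since $2(1-\frac78\tau)+\tau\le2$. Put
\begin{equation*}
s:=\frac18\Big(\frac\lambda K\Big)^{\frac1{3+\alpha}}\le\frac18,\qquad\gamma:=\frac{s^\alpha}{32\lambda}\le\frac1{32},\qquad u_k:=\frac{(t_k)_+}\lambda.
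\end{equation*}
Then $\eps=s^{1+\alpha}/64$, so $\kappa_k\eps\le2\eps=\lambda\gamma s$.
For $r\ge s$ we have $\frac18\varphi(r)\ge\frac1{16}s^\alpha r=2\lambda\gamma r$.
Moreover $t-\tau\kappa_k\shrink(t;\lambda)\le t_+$ for all $t\in\R$. Therefore
\begin{equation}\label{eq:u}
u_{k+1}\le u_k+\gamma\tau s\quad\text{always},\qquad u_{k+1}\le(u_k-\gamma\tau|b_k|)_+\quad\text{if }|b_k|>s.
\end{equation}

Let $f(b):=b^2/(4s)$ for $|b|\le2s$ and $f(b):=|b|-s$ otherwise.
This function is convex and $1$-Lipschitz.
We use the Lyapunov function
\begin{equation*}
\Psi_k:=u_k^3\,\big(1-\gamma f(b_k)\big),
\end{equation*}
whose second factor lies in $[\frac12,1]$. We claim that
\begin{equation}\label{eq:drift}
\E_k\Psi_{k+1}\le\Psi_k+256\gamma s^3\qquad\text{on }\{u_k\le\tfrac12\}.
\end{equation}
Let $\tilde b:=(1-\tau\kappa_k)b_k$, so that $b_{k+1}=\tilde b\pm\tau$ with equal conditional probabilities.

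\emph{Case $|b_k|>s$.}
Put $y:=\gamma\tau|b_k|\le1$.
By \eqref{eq:u} and $u_k\le1$ we have $u_{k+1}\le u_k(1-y)$.
Jensen's inequality gives $\E_kf(b_{k+1})\ge f(\tilde b)\ge f(b_k)-\frac98\tau|b_k|$. Hence
\begin{equation*}
\E_k\Psi_{k+1}\le u_k^3(1-y)^3\big(1-\gamma f(b_k)+\tfrac98y\big)\le\Psi_k(1-y)^3(1+3y)\le\Psi_k.
\end{equation*}

\emph{Case $|b_k|\le s$.}
The function $h\mapsto\frac12(f(\tilde b+h)+f(\tilde b-h))-f(\tilde b)$ is convex and equals $h^2/(4s)$ for $0\le h\le s$.
It is therefore at least $h/4$ for $h\ge s$.
Since $|f'|\le\frac12$ on $[-s,s]$, we also have $f(\tilde b)\ge f(b_k)-\tau s$. Thus
\begin{equation*}
\E_kf(b_{k+1})\ge f(b_k)-\tau s+\tfrac14\min\{\tau^2/s,\tau\}.
\end{equation*}
Let $\bar u:=u_k+\gamma\tau s\le1$.
Then $u_{k+1}\le\bar u$ and $\bar u^3-u_k^3\le3\bar u^2\gamma\tau s$, so
\begin{equation*}
\E_k\Psi_{k+1}-\Psi_k\le\gamma\Big(4\bar u^2\tau s-\frac{\bar u^3}4\min\{\tau^2/s,\tau\}\Big).
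\end{equation*}
If $\tau\le s$, the bracket is a quadratic polynomial in $\tau$ with maximum $16\bar us^3\le16s^3$.
If $\tau>s$, it equals $\tau\bar u^2(4s-\bar u/4)$.
This is positive only for $\bar u<16s$, and then it is at most $\frac14(16s)^2\cdot4s=256s^3$.
This proves \eqref{eq:drift}.

Let $\nu$ be the first index with $u_\nu>\frac12$.
Since $\Psi_0=0$, \eqref{eq:drift} gives
\begin{equation*}
\frac1{16}\Prob(\nu\le K)\le\E\Psi_{\min\{\nu,K\}}\le256K\gamma s^3=\frac{8Ks^{3+\alpha}}\lambda\le\frac1{64}.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $t_k:=v_1^{(k)}$, $b_k:=v_2^{(k)}-3-\lambda$, and $\kappa_k:=\kappa(\theta^{(k)}-\theta^*)$.
If $|b_k|\le2$, then $\theta_2^{(k)}=3+b_k$.
By \eqref{eq:hardgrad}, $b_{k+1}$ is then given by the recursion of Lemma~\ref{lem:blocked}, and $|b_{k+1}|\le2$.
So this recursion holds for all $k$.
The inequality for $t_{k+1}$ follows from \eqref{eq:hardgrad} because $\varphi$ is increasing and $\norm{\theta^{(k)}-\theta^*}\ge|b_k|$.

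Hence, with probability at least $\frac34$, we have $v_1^{(k)}\le\lambda/2$ and thus $\theta_1^{(k)}\le0$ for all $k\le K$.
The Bregman distance is a sum of non-negative contributions of the two coordinates.
The first one is $\lambda\eps+\frac12\eps^2+\frac12(\theta_1^{(k)})^2-\eps v_1^{(k)}\ge\lambda\eps/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Index the coordinates of $\ell^2$ by $j\ge0$. For $j\ge1$ let
\begin{equation*}
a_j:=\frac1{2j},\qquad\lambda_j:=\begin{cases}2^{j(1+\alpha)/(4+2\alpha)},&q=1,\\1,&q=2,\end{cases}\qquad\eps_j:=\eps(\lambda_j,2^j),\qquad\theta_j^*:=a_j\eps_j,
\end{equation*}
and let $a_0=\theta_0^*=0$. Then $\norm a\le1$ and $\lambda_j\eps_j\le1$.
Take the loss \eqref{eq:hardloss}, the regularizer $J(\theta)=\sum_{j\ge1}a_j\lambda_j|\theta_j|$, the initialization $v^{(0)}=0$, and the noise $\omega$ in coordinate $0$.
We have $d_0=\sum_ja_j^2(\lambda_j\eps_j+\eps_j^2/2)\le2$, and $J$ is $1$-Lipschitz if $q=2$.

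Given $K\ge2$, let $j:=\lceil\log_2K\rceil$, $t_k:=v_j^{(k)}/a_j$, and $b_k:=\theta_0^{(k)}$.
Then $\theta_j^{(k)}=a_j\shrink(t_k;\lambda_j)$.
By \eqref{eq:hardgrad}, Lemma~\ref{lem:blocked} applies with $(\lambda_j,2^j)$ in place of $(\lambda,K)$.
With probability at least $\frac34$ we thus have $\norm{\theta^{(k)}-\theta^*}\ge a_j\eps_j$ for all $k\le K$.
The claim follows since $2^j\le2K$ and, by \eqref{eq:eps}, $\eps_j^2\ge8^{-8}\,2^{-jq(1+\alpha)/(q+1+\alpha)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:log}]
Since $\log^2K\le3\sqrt K$, it suffices to show $\err_K\ge\frac1{144}K^{-1/2}$ or $\err_K\ge\frac1{256K}\log^2K$.

Suppose first that $\sum_{k<K}\tau^{(k)}<K^{1/4}$.
Take $\Theta=\R$, $J=|\cdot|$, $\Loss(\theta)=\frac12(\theta-K^{-1/4})^2$, $v^{(0)}=0$, and exact gradients.
Then $0\le v^{(k)}\le1$ and $\theta^{(k)}=0$ for all $k\le K$, so $\err_K=K^{-1/2}$.

Otherwise let $i$ be the largest index with $\sum_{l=i}^{K-1}\tau^{(l)}\ge K^{1/4}$.
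In this proof put $S_k:=1+\sum_{l=k}^{K-1}\tau^{(l)}$, so that $K^{1/4}\le S_i\le3K^{1/4}$.
As in \citet{drori}, the noise will point in a new direction at each step.
Let $\Theta$ have the orthonormal basis $\mathbf e_\circ,\mathbf e_i,\dots,\mathbf e_{K-1}$, and define
\begin{equation*}
c_k:=\frac1{2S_{k+1}},\qquad Q(\theta):=\frac12\sum_{k=i}^{K-1}\Big(\frac1{c_k}-1\Big)\theta_k^2,\qquad J(\theta):=\inf_w\big\{Q(w)+\norm{\theta-w}\big\}.
\end{equation*}
Then $J$ is convex and $1$-Lipschitz, and $\nabla Q(\theta)\in\partial J(\theta)$ whenever $\norm{\nabla Q(\theta)}\le1$.
Consequently, if $\sum_{k\ge i}v_k^2\le1$, then $\theta=\prox_J(v)$ has the coordinates $\theta_\circ=v_\circ$ and $\theta_k=c_kv_k$.

Let $\Loss=\frac12\norm{\cdot}^2$, $v^{(0)}=\mathbf e_\circ$, and $\beta:=\min\{1,(\sum_{k=i}^{K-1}(\tau^{(k)})^2)^{-1/2}\}$.
The numbers $\pi_k:=\prod_{l<k}(1-\tau^{(l)})$ are distinct.
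Set $g(\theta;\omega):=\theta+\beta\omega\mathbf e_k$ if $\theta_\circ=\pi_k$ for some $i\le k<K$, and $g(\theta;\omega):=\theta$ otherwise.
This problem has $d_0=\frac12$ and belongs to $\mathcal P_1^{\mathrm{Lip}}$.

By induction $\theta_\circ^{(k)}=\pi_k$, and the coordinate $v_k$ behaves as follows.
It vanishes until step $k$ sets it to $\pm\beta\tau^{(k)}$, and each later step $l$ multiplies it by $1-\tau^{(l)}c_k$.
In particular $\sum_{k\ge i}v_k^2\le1$ throughout.
Since $\prod_{l=k+1}^{K-1}(1-\tau^{(l)}c_k)\ge1-c_kS_{k+1}=\frac12$, we get
\begin{equation*}
\norm{\theta^{(K)}}^2\ge\frac{\beta^2}{16}\sum_{k=i}^{K-1}\Big(\frac{\tau^{(k)}}{S_{k+1}}\Big)^2.
\end{equation*}
If $\beta<1$, this is at least $1/(16S_i^2)\ge\frac1{144}K^{-1/2}$.
If $\beta=1$, the Cauchy--Schwarz inequality and $\tau^{(k)}/S_{k+1}\ge\log(S_k/S_{k+1})$ bound it from below by $\frac1{16K}\log^2S_i\ge\frac1{256K}\log^2K$.
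\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
The upper bounds are Theorems~\ref{thm:lip} and~\ref{thm:hoelder}, combined with Remark~\ref{rem:source}.
In Theorem~\ref{thm:lower} we have $d_0=\lambda\eps+\eps^2/2$ and $\err_K\ge\frac34\eps^2$.
For $\lambda=K^{(1+\alpha)/(4+2\alpha)}$ we get $\lambda\eps=8^{-(3+\alpha)}$.
So the problem lies in $\mathcal P_\alpha$, and $\eps^2\ge8^{-8}K^{-(1+\alpha)/(2+\alpha)}$.

For $\lambda=1$ we get $\eps^2\ge8^{-8}K^{-2(1+\alpha)/(3+\alpha)}$.
The $\ell_1$-norm on $\R^2$ has Lipschitz constant $\sqrt2$.
However, $\theta_2^{(k)}$ stays positive, so replacing $J$ by $|\theta_1|$ and $v^{(0)}$ by $(0,3)$ changes neither the iterates $\theta^{(k)}$ nor the distances $D(\theta^*,v^{(k)})$.
The resulting problem lies in $\mathcal P_\alpha^{\mathrm{Lip}}$.
This settles the second column for $\alpha<1$, and Proposition~\ref{prop:log} settles it for $\alpha=1$.
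\end{proof}

\end{document}
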